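\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sbmwis}{{\sc Sb-MWIS}}
\newcommand{\sbcffa}{{\sc Sb-CFFA}}

\begin{document}
\title{How to fill small bundles when the conflict graph is perfect? Parameterized algorithms from clique covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gupta, Jain and Saurabh reduced conflict-free fair allocation with few agents and small bundles to finding a heaviest independent set with at most $k$ vertices. We study this problem on perfect graphs. There the size bound makes it {\sf NP}-hard, and factor $2$ is optimal in polynomial time under the Small Set Expansion Hypothesis.

Our main theorem is an exact algorithm for an ordinal version. Given nested vertex sets $U_1\subseteq\dots\subseteq U_k$ of a perfect graph, it finds $k$ distinct independent vertices $v_i\in U_i$, if they exist, in deterministic time $2^{\Oh(k^2)}|I|^{\Oh(1)}$. This gives an efficient parameterized approximation scheme for arbitrary weights, and an exact \textsf{FPT} algorithm when the number of distinct weights is a second parameter. For weights written in unary, we also reach the full optimum value in \textsf{FPT} time using one extra vertex. All three results extend to $n$ agents, with $n$ as a further parameter. We do not settle the exact problem with unrestricted weights and $k$ as the only parameter.
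\keywords{Conflict free allocation \and independent set \and perfect graph \and parameterized complexity \and approximation scheme.}
\end{abstract}

\section{Introduction}

Suppose that a charity has a long list of jobs and a handful of volunteers. Each volunteer values the jobs in her own way, some pairs of jobs cannot be done by the same person, and nobody may be given more than $s$ jobs. The organizer wants the least satisfied volunteer to be as satisfied as possible. Chiarelli et al.~\cite{chiarelli} studied max-min allocation under such conflicts. Gupta, Jain and Saurabh~\cite{gjs} added the bound on bundle sizes and began the parameterized study of the following problem.

\begin{quote}
{\sc Size bounded-Conflict free Fair Allocation} (\sbcffa)\\
{\bf Input:} $n$ agents, a \emph{conflict graph} on $m$ jobs, a nonnegative integer utility $\mathrm u_a(x)$ for every agent $a$ and job $x$, and positive integers $s,\eta$.\\
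{\bf Question:} Are there pairwise disjoint independent sets $\phi(a)$, one per agent, with $|\phi(a)|\le s$ and $\sum_{x\in\phi(a)}\mathrm u_a(x)\ge\eta$?
\end{quote}

The central theorem of~\cite{gjs} concerns hereditary classes of conflict graphs. On such a class, \sbcffa{} is fixed-parameter tractable (\textsf{FPT}) in $n+s$ exactly when its one-agent case is \textsf{FPT} in $k$.

\begin{quote}
{\sc Size bounded-Maximum Weight Independent Set} (\sbmwis)\\
{\bf Input:} A graph $G$, nonnegative integer vertex weights $w$, and an integer $k\geq 1$.\\
{\bf Goal:} Find an independent set of at most $k$ vertices whose weight is maximum. We call this weight $\OPT$.
\end{quote}

The equivalence becomes an algorithm only on classes where \sbmwis{} can be solved. The classes treated in~\cite{gjs} are cluster graphs and \emph{independence friendly} classes, in which every large graph has a large independent set. The latter also appear in the follow-up by Bandopadhyay et al.~\cite{followup}, and they necessarily have bounded clique number.

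Perfect graphs are the natural next case. They include interval, chordal, bipartite and comparability graphs, together with their complements. Without a size bound, a maximum weight independent set of a perfect graph can be found in polynomial time~\cite{gls}. Perfect graphs are in fact named in~\cite{gjs} among the classes covered, with a reference to Fomin, Todinca and Villanger~\cite{ftv}. However, the running time of that framework depends on the number of potential maximal cliques, which is exponential already for some bipartite graphs. It is also observed in~\cite{gjs} that an algorithm without a size bound may be substituted, but then the bundles returned can be arbitrarily large.

The size bound is a real obstacle. Bandyapadhyay~\cite{bandy} and Kalra et al.~\cite{kalra} studied budgeted independent sets, and the latter showed that \sbmwis{} is {\sf NP}-hard on bipartite graphs. The closest work to ours is by Doron-Arad and Shachnai~\cite{das}, who gave a polynomial-time $2$-approximation on perfect graphs, even with general costs. They proved that $2$ is optimal under the Small Set Expansion Hypothesis, already for \sbmwis{} on bipartite graphs with two distinct weights. We know of no earlier \textsf{FPT} algorithm that improves on this factor for all perfect graphs.

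\subsection{Our Results and Methods}

All our algorithms are deterministic. The notation $\Os$ hides a polynomial in the input size $|I|$ whose degree is an absolute constant. Numbers are written in binary unless we say otherwise.

\smallskip\noindent{\bf Nested demands.} Consider an agent who asks for one job she rates as excellent, a second that is at least good, a third that is at least acceptable, and so on. Our main theorem decides such requests exactly.

\begin{theorem}\label{thm:nested}
Let $G$ be a perfect graph and $U_1\subseteq\dots\subseteq U_k\subseteq V(G)$. In time $\Os(2^{\Oh(k^2)})$ one can find distinct, pairwise nonadjacent vertices $v_1,\dots,v_k$ with $v_i\in U_i$ for all $i$, or conclude that there are none.
\end{theorem}

\noindent{\bf One agent.} Guessing the weights in a solution, exactly or approximately, turns \sbmwis{} into a nested demand.

\begin{theorem}\label{thm:epas}
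On perfect graphs:
\begin{enumerate}
\item[(a)] \sbmwis{} can be solved exactly in time $\Os(2^{\Oh(k^2)}(d+1)^k)$, where $d$ is the number of distinct weights;
\item[(b)] for arbitrary weights and $\varepsilon\in(0,1]$, an independent set of at most $k$ vertices and weight at least $(1-\varepsilon)\OPT$ can be found in time $\Os(2^{\Oh(k^2)}\varepsilon^{-k})$.
\end{enumerate}
\end{theorem}

An error of $\varepsilon\,\OPT$ can swallow all the light jobs of a bundle. With a closer use of the method, we lose only an $\varepsilon$ fraction of the \emph{lightest} job, and nothing at all if one more job is allowed.

\begin{theorem}\label{thm:plusone}
Let $G$ be a perfect graph with weights in $\{1,\dots,W\}$, and let $\varepsilon\in(0,1]$. In time $\Os\big((2k/\varepsilon)^{\Oh(k^2)}(\log 2W)^k\big)$ one can compute independent sets $S$ and $S^+$ with $|S|\le k$ and $|S^+|\le k+1$ such that
\[
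w(S)\ \ge\ w(Z)-\varepsilon\min_{v\in Z}w(v)\qquad\text{and}\qquad w(S^+)\ \ge\ w(Z)
\]
for every nonempty independent set $Z$ with $|Z|\le k$.
\end{theorem}

Since $(\log 2W)^k\le (2k)^{\Oh(k)}W$, this is \textsf{FPT} in $k+1/\varepsilon$ for unary weights. If some optimal solution contains a vertex of weight at most $\tau$, then $\varepsilon=1/(\tau+1)$ makes $S$ optimal, however heavy its other vertices are.

\smallskip\noindent{\bf Many agents.} The color coding argument of~\cite{gjs} carries these guarantees over to allocations.

\begin{theorem}\label{thm:agents}
Suppose that the conflict graph is perfect.
\begin{enumerate}
\item[(a)] If each agent's utility function takes at most $d$ values, then \sbcffa{} can be solved in time $\Os(2^{\Oh(ns+s^2)}(d+1)^s)$. For arbitrary utilities it is \textsf{FPT} in $n+\eta$.
\item[(b)] For arbitrary utilities and $\varepsilon\in(0,1]$, the largest achievable minimum utility with bundles of size at most $s$ can be approximated within $1-\varepsilon$ in time $\Os(2^{\Oh(ns+s^2)}\varepsilon^{-s})$.
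\item[(c)] If all utilities are at most $W$, then in time $\Os(2^{\Oh(ns)}(2s)^{\Oh(s^2)}(\log 2W)^s)$ one can either correctly report a no-instance of \sbcffa{}, or give every agent utility at least $\eta$ with disjoint independent bundles of size at most $s+1$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:limits} examines the hypotheses. Without nesting, the problem of Theorem~\ref{thm:nested} is {\sf W}[1]-hard on bipartite graphs. Perfection cannot be replaced by the assumption that {\sc Independent Set} is \textsf{FPT} on the class, even with two weights. Table~\ref{tab} summarizes the one-agent results.

\begin{table}
\centering
\begin{tabular}{|l|l|c|l|l|}
\hline
Weights & Value reached & Size & Time, up to a polynomial & Source\\ \hline
arbitrary & $\OPT/2$ & $k$ & $1$ & \cite{das}\\
$d$ distinct values & $\OPT$ & $k$ & $2^{\Oh(k^2)}(d+1)^k$ & Thm.~\ref{thm:epas}\\
arbitrary & $(1-\varepsilon)\OPT$ & $k$ & $2^{\Oh(k^2)}\varepsilon^{-k}$ & Thm.~\ref{thm:epas}\\
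$1,\dots,W$ & $\OPT-\varepsilon\tau$ & $k$ & $(2k/\varepsilon)^{\Oh(k^2)}(\log 2W)^k$ & Thm.~\ref{thm:plusone}\\
$1,\dots,W$ & $\OPT$ & $k+1$ & $(2k)^{\Oh(k^2)}(\log 2W)^k$ & Thm.~\ref{thm:plusone}\\ \hline
\end{tabular}
\smallskip
\caption{\sbmwis{} on perfect graphs. Here $\tau$ is the least weight of a vertex in an optimal solution.}\label{tab}
\end{table}

\noindent{\bf Overview of Theorem~\ref{thm:nested}.} A standard approach would color the vertices with $k$ colors and make each color class a clique. This destroys perfection. We add no edges between the sets. Instead, we delete vertices and choose weights until every maximum weight independent set takes exactly one vertex from each class.

We build the classes one at a time. Suppose that $j$ classes are in place. If some maximum weight set extends by $k-j$ vertices of $U_{j+1}$, then nesting gives a solution. Otherwise, the min-max theorem for perfect graphs supplies cliques covering $U_{j+1}$ such that each maximum weight set misses fewer than $k$ of them. We select a subfamily of these cliques of which the first $j$ vertices of a hidden solution miss exactly one, namely the clique covering its next vertex.

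The key point is that the number of cliques met by an independent set is a \emph{linear} function of the set. By guessing one parity bit per class and then maximizing this function, we force every remaining set to miss exactly one selected clique. Different sets may miss different cliques, but each of them can be extended by at most one vertex of the new class.

The plan of making a small hidden solution optimal for a polynomial-time problem is familiar from flow augmentation~\cite{flowaug}, although we use none of its machinery. Isolating an element by a residue class modulo a small prime is a standard hashing idea~\cite{fks}.

\section{Frames: making a hidden independent set optimal}\label{sec:frames}

We use two classical facts. For vertex weights $q$, we write $q(X)=\sum_{v\in X}q(v)$, and $\alpha_q(H)$ is the largest weight of an independent set of $H$.

\begin{proposition}[Lov\'asz~\cite{lovasz}]\label{prop:rep}
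Replacing a vertex of a perfect graph by a clique of copies, each with the same neighbors outside the clique as the original, gives a perfect graph.
\end{proposition}

\begin{proposition}[Gr\"otschel, Lov\'asz and Schrijver~\cite{gls}; see also~{\cite[Ch.~67]{schrijver}}]\label{prop:gls}
Given a perfect graph $H$ and nonnegative integer weights $q$ in binary, one can compute in polynomial time an independent set of weight $\alpha_q(H)$, and a list of cliques $Q$ with positive integer multiplicities $y_Q$ such that
\[
\sum_Q y_Q=\alpha_q(H)\qquad\text{and}\qquad\sum_{Q\ni v}y_Q\ge q(v)\quad\text{for all }v\in V(H).
\]
\end{proposition}

Throughout this section, $H$ is a perfect graph with $N\ge2$ vertices.

\begin{definition}
A \emph{candidate of length $j$} is a tuple $F=(V_1,\dots,V_j;p)$, where the $V_i$ are disjoint subsets of $V(H)$ and $p$ assigns nonnegative integers to $V(F)=V_1\cup\dots\cup V_j$. It is a \emph{frame} if every independent set of $H[V(F)]$ of maximum $p$-weight has exactly one vertex in each $V_i$. These maximum sets are the \emph{transversals} of the frame, and $\T(F)$ denotes their family.
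\end{definition}

The empty frame has length $0$, and its only transversal is $\emptyset$. We never list $\T(F)$. We access it through the following lemma.

\begin{lemma}\label{lem:lex}
Let $F=(V_1,\dots,V_j;p)$ be a frame and $U\subseteq V(H)\setminus V(F)$. Let $c$ be nonnegative integer weights on $V(F)\cup U$, and let $B>c(V(F)\cup U)$ be an integer. Extend $p$ by zero on $U$. Among the independent sets $T\cup X$ with $T\in\T(F)$ and $X\subseteq U$, consider those of largest $c$-weight. They are exactly the independent sets of $H[V(F)\cup U]$ of maximum $(Bp+c)$-weight. In particular, one of them can be found in polynomial time.
\end{lemma}
\begin{proof}
An independent set has maximum $p$-weight exactly when its intersection with $V(F)$ is a transversal. Any other independent set loses at least $B$ in the term $Bp$, which $c$ cannot make up. The last statement follows from Proposition~\ref{prop:gls}.\qed
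\end{proof}

The next two lemmas produce lists of candidates, and only some of these need to be frames. Both procedures can be run on any candidate, with the same bounds on time and list size. Our algorithms will verify each set before they output it, so candidates that are not frames cause no wrong answers.

\subsection{Making a nearly optimal transversal optimal}

\begin{lemma}[Levelling]\label{lem:level}
Let $F$ be a frame of length $j$, let $\ell$ be nonnegative integer weights on $V(F)$, and let $K\ge0$ be an integer. One can list $(K+1)^j$ candidates of length $j$, in polynomial time each, with the following property. Suppose that $T^*\in\T(F)$ satisfies $\ell(T)\le\ell(T^*)+K$ for all $T\in\T(F)$. Then some listed candidate $F'$ is a frame with
\[
T^*\in\T(F')\subseteq\T(F)\qquad\text{and}\qquad \ell(T)=\ell(T^*)\ \text{ for all }T\in\T(F').
\]
The $i$th class of every listed candidate is a subset of the $i$th class of $F$.
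\end{lemma}
\begin{proof}
Let $F=(V_1,\dots,V_j;p)$ and $B=\ell(V(F))+1$. For each $(b_1,\dots,b_j)\in\{0,\dots,K\}^j$, list the candidate with classes
\[
V_i'=\{v\in V_i:\ \ell(v)\equiv b_i \pmod{K+1}\}
\]
and weights $Bp+\ell$. Let $F'$ be the candidate in which each $b_i$ is the residue of $\ell$ at the vertex of $T^*$ in $V_i$.

Since $T^*\subseteq V(F')$, the deletion of vertices has not changed the maximum $p$-weight. So the independent sets of $H[V(F')]$ of maximum $p$-weight are exactly the transversals of $F$ contained in $V(F')$.

Each such transversal $T$ has one vertex in each $V'_i$, and hence $\ell(T)\equiv\ell(T^*)\pmod{K+1}$. Together with $\ell(T)\le\ell(T^*)+K$, this gives $\ell(T)\le\ell(T^*)$. By Lemma~\ref{lem:lex}, applied to $(V_1',\dots,V_j';p)$ with $U=\emptyset$, the sets of maximum $(Bp+\ell)$-weight are precisely those $T$ for which equality holds.\qed
\end{proof}

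\subsection{Adding a class to a frame}

\begin{lemma}[Extension]\label{lem:extend}
Let $F$ be a frame of length $j$, let $U\subseteq V(H)\setminus V(F)$, and let $K\geq1$ be an integer. In time $\Os(2^j(2K\log N)^{\Oh(1)})$ one can do one of the following.
\begin{enumerate}
\item[(A)] Find $T\in\T(F)$ and $X\subseteq U$ such that $|X|=K$ and $T\cup X$ is independent.
\item[(B)] List $2^j(2K\log N)^{\Oh(1)}$ candidates of length $j+1$ with the following property. Whenever $T^*\in\T(F)$, $u^*\in U$ and $T^*\cup\{u^*\}$ is independent, some listed candidate is a frame that has $T^*\cup\{u^*\}$ as a transversal.
\end{enumerate}
In (B), the first $j$ classes of each candidate are subsets of the corresponding classes of $F$, and its last class is a subset of $U$.
\end{lemma}
\begin{proof}
Let $p$ be the weights of $F$, and let $P$ be the common $p$-weight of its transversals. Define $q=(N+1)p$ on $V(F)$ and $q=1$ on $U$. Apply Proposition~\ref{prop:gls} to $H'=H[V(F)\cup U]$ and $q$. By Lemma~\ref{lem:lex}, the independent set obtained has the form $T_0\cup X_0$ with $T_0\in\T(F)$ and $X_0\subseteq U$. If $|X_0|\ge K$, we have outcome (A). So assume that
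\begin{equation}\label{eq:alpha}
\alpha_q(H')\le (N+1)P+K-1 .
\end{equation}
Consider the cliques and multiplicities returned by Proposition~\ref{prop:gls}. We say that a set \emph{misses} a clique if it is disjoint from it.

\smallskip\noindent{\bf Claim 1.} \emph{Every $T\in\T(F)$ misses at most $K-1$ of the cliques.}

An independent set meets a clique in at most one vertex. Therefore
\[
\sum_{Q:\,Q\cap T\neq\emptyset}y_Q\;=\;\sum_{v\in T}\sum_{Q\ni v}y_Q\;\ge\; q(T)\;=\;(N+1)P .
\]
The multiplicities sum to $\alpha_q(H')$. By~\eqref{eq:alpha}, the missed cliques have total multiplicity at most $K-1$. Each multiplicity is at least $1$, which proves the claim.

\smallskip
Every $u\in U$ has $q(u)=1$, so it lies in one of the cliques. Fix such a clique $Q(u)$. Number the distinct cliques chosen in this way as $Q_1,\dots,Q_t$, where $t\le N$. Since $Q(u)$ is a clique containing $u$, for $T\subseteq V(F)$ we have:
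\begin{equation}\label{eq:miss}
\text{if $u$ has no neighbor in $T$, then $T$ misses $Q(u)$.}
\end{equation}

\noindent{\bf The list.} Let $\pi$ range over the first $\lceil K\log_2N\rceil$ primes, and let $b$ range over the residues modulo $\pi$. For each pair $(\pi,b)$, put
\[
\mathcal R=\{Q_i:\ i\equiv b\pmod\pi\},\qquad \ell(v)=|\{Q\in\mathcal R:\ v\in Q\}|\quad(v\in V(F)).
\]
Apply Lemma~\ref{lem:level} to $F$ and $\ell$, with $1$ in place of $K$. For each of the $2^j$ resulting candidates $F'=(V'_1,\dots,V'_j;p')$, list
\[
F''=(V_1',\dots,V_j',V_{j+1};p''),\qquad V_{j+1}=\{u\in U:\ Q(u)\in\mathcal R\},
\]
where $p''=(N+1)p'$ on $V(F')$ and $p''=1$ on $V_{j+1}$. The $h$th prime is bounded by a polynomial in $h$, so the bounds on list size and time hold.

\smallskip\noindent{\bf Correctness.} Fix $T^*$ and $u^*$ as in (B).

\smallskip\noindent{\bf Claim 2.} \emph{For some pair $(\pi,b)$, the clique $Q(u^*)$ belongs to $\mathcal R$ and is the only clique of $\mathcal R$ missed by $T^*$.}

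Let $Q(u^*)=Q_{i^*}$. By~\eqref{eq:miss}, $T^*$ misses it. Let $D$ be the product of the numbers $|i-i^*|$ over all $i\ne i^*$ such that $T^*$ misses $Q_i$. By Claim~1 we have $1\le D<N^K$, so $D$ has fewer than $K\log_2N$ distinct prime factors. Hence one of our primes $\pi$ does not divide $D$. Taking $b\equiv i^*\pmod\pi$ proves the claim.

\smallskip
Fix this pair. For every $T\in\T(F)$, the number $\ell(T)$ counts the cliques of $\mathcal R$ that $T$ meets, because $T$ is independent. Thus $\ell(T)\le|\mathcal R|$, while $\ell(T^*)=|\mathcal R|-1$. By Lemma~\ref{lem:level}, one candidate $F'$ is a frame with $T^*\in\T(F')$ in which every transversal misses exactly one clique of $\mathcal R$.

Let $T\in\T(F')$. By~\eqref{eq:miss}, all vertices of $V_{j+1}$ with no neighbor in $T$ lie in the one clique of $\mathcal R$ that $T$ misses. So an independent set containing $T$ has at most one vertex in $V_{j+1}$. The set $T^*\cup\{u^*\}$ has exactly one. By Lemma~\ref{lem:lex}, the independent sets of maximum $p''$-weight are exactly the independent sets $T\cup\{u\}$ with $T\in\T(F')$ and $u\in V_{j+1}$. Hence $F''$ is a frame with $T^*\cup\{u^*\}\in\T(F'')$.\qed
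\end{proof}

Lemma~\ref{lem:level} increases the bit length of the weights by $\Oh(\log(\ell(V(F))+2))$, and Lemma~\ref{lem:extend} increases it by $\Oh(\log N)$. All weights in the algorithms below therefore remain within the claimed bounds on running time.

\section{\sbmwis: Parameterized by the size of the bundle}\label{sec:single}

Let $G$ be the input graph. We may assume that it has at least two vertices. Let $H$ be obtained by replacing every vertex $v$ by a clique $v^1,\dots,v^k$. By Proposition~\ref{prop:rep}, $H$ is perfect, and it has $N=k|V(G)|$ vertices. For $U\subseteq V(G)$, write $U^i=\{v^i:v\in U\}$. Copies inherit the weight of their original.

An independent set of $H$ contains at most one copy of each vertex. It therefore projects to an independent set of $G$ of the same size and weight. The copies serve only to keep the classes of a frame disjoint.

\subsection{Proof of Theorem~\ref{thm:nested}}

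We explore a search tree whose nodes are candidates, starting with the empty frame. A node of depth $j$ has length $j$, and its $i$th class is contained in $U_i^i$.
\begin{itemize}
\item If $j<k$, apply Lemma~\ref{lem:extend} with $U=U_{j+1}^{j+1}$ and $K=k-j$. In outcome (A), test the set $T\cup X$. In outcome (B), the listed candidates are the children of the node.
\item If $j=k$, compute an independent set of maximum weight in the candidate and test it.
\end{itemize}
To test a set, project it to $G$ and check whether it is a solution. This is easy because the demands are nested: an independent set $S$ of size $k$ is a solution exactly when $|S\cap U_i|\ge i$ for all $i$. We answer ``no'' if all tests fail.

\smallskip\noindent{\bf Correctness.} Any set returned is a solution. Conversely, let $v_1,\dots,v_k$ be a solution, and put $T_j=\{v_1^1,\dots,v_j^j\}$. Call a node of depth $j$ \emph{good} if it is a frame with $T_j$ as a transversal. The root is good. Consider a good node of depth $j<k$.

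In outcome (A), $T$ projects to one vertex from each of $U_1,\dots,U_j$, and $X$ projects to $k-j$ further vertices of $U_{j+1}$. Since $U_{j+1}\subseteq U_i$ for all $i>j$, the test succeeds. In outcome (B), Lemma~\ref{lem:extend} with $T^*=T_j$ and $u^*=v_{j+1}^{j+1}$ gives a good child.

At a good node of depth $k$, the computed set is a transversal, so its test succeeds. Thus the algorithm always finds a solution.

\smallskip\noindent{\bf Running time.} The tree has depth at most $k$, and each node has at most $2^k(2k\log N)^{\Oh(1)}$ children. For every positive integer $a$ we have $(\ln N)^a\le a!\,N$. Hence the tree has at most
\[
2^{k^2}(2k\log N)^{\Oh(k)}\ \le\ 2^{\Oh(k^2)}N
\]
nodes, and the stated bound follows.\qed

\subsection{Proof of Theorem~\ref{thm:epas}}

For (a), consider every $z\in\{1,\dots,k\}$ and every sequence $t_1\ge\dots\ge t_z$ of weights that occur in $G$. There are at most $(d+1)^k$ such sequences. The sets $U_i=\{v:w(v)\ge t_i\}$ are nested, so Theorem~\ref{thm:nested} applies. We return the heaviest set found. When the sequence lists the weights of a nonempty optimal solution, the call succeeds and its output has weight at least $\sum_i t_i=\OPT$.

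For (b), let $W$ be the largest weight. We may assume $W>0$, and clearly $\OPT\ge W$. Round all weights down to multiples of $\varepsilon W/k$. This leaves at most $k/\varepsilon+1$ distinct values, and a set of at most $k$ vertices loses at most $\varepsilon W\le\varepsilon\,\OPT$. Apply (a) to the rounded weights, scaled to integers. The time bound follows from $(k/\varepsilon+2)^k\le(k+2)^k\varepsilon^{-k}$.\qed

\subsection{Proof of Theorem~\ref{thm:plusone}}

Here we round at a different scale at each depth, namely the scale of the next vertex of the hidden solution. Levelling at that scale ensures that all transversals weigh almost as much as the part of the solution already placed.

By decreasing $\varepsilon$ by a factor of at most $2$, assume that $1/\varepsilon$ is an integer. Put $\gamma=\varepsilon/(2k)$ and $L=5k^2/\varepsilon$. We again start with the empty frame. At a node $F$ of depth $j$, we do the following.
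\begin{enumerate}
\item Record a transversal of maximum $w$-weight, using Lemma~\ref{lem:lex}. If $j=k$, stop.
\item For every number $\mu=(1+\gamma)^i\le W$ with $i$ a nonnegative integer, set $\ell(v)=\lfloor w(v)/(\gamma\mu)\rfloor$. Apply Lemma~\ref{lem:level} to $F$ and $\ell$ with $K=L$.
\item For every resulting candidate $F'$, apply Lemma~\ref{lem:extend} with $U=\{v^{j+1}:w(v)\ge\mu\}$ and $K=k-j+1$. In outcome (A), record $T\cup X$, and also record this set with one vertex of $X$ removed. In outcome (B), the listed candidates become children of $F$.
\end{enumerate}
Among the projections of the recorded independent sets, let $S$ be a heaviest one of size at most $k$, and let $S^+$ be a heaviest one of size at most $k+1$.

\smallskip\noindent{\bf Correctness.} Fix an independent set $Z=\{v_1,\dots,v_z\}$ with $1\le z\le k$ and $w(v_1)\ge\dots\ge w(v_z)=\tau$. As before, let $T_j=\{v_1^1,\dots,v_j^j\}$. Call a node of depth $j\le z$ good if it is a frame with $T_j$ as a transversal. The root is good. We show that every good node $F$ either records sets that establish both guarantees for $Z$, or has a good child.

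If some transversal of $F$ has weight at least $w(Z)$, then Step~1 establishes both guarantees. This always happens when $j=z$. So assume that $w(T)<w(Z)$ for all $T\in\T(F)$, and put $r=z-j\ge1$. Consider the value $\mu$ with $\mu\le w(v_{j+1})<(1+\gamma)\mu$. Then
\begin{equation}\label{eq:Z}
w(Z)\ \le\ w(T_j)+(r-1)(1+\gamma)\mu+\tau,\qquad \tau<(1+\gamma)\mu .
\end{equation}
Every $T\in\T(F)$ therefore satisfies
\[
\ell(T)\ <\ \frac{w(Z)}{\gamma\mu}\ \le\ \ell(T_j)+j+\frac{r(1+\gamma)}{\gamma}\ \le\ \ell(T_j)+k+\frac{4k^2}{\varepsilon}\ \le\ \ell(T_j)+L .
\]
By Lemma~\ref{lem:level}, Step~2 produces a frame $F'$ with $T_j\in\T(F')$ in which all transversals have $\ell$-weight $\ell(T_j)$. Hence
\begin{equation}\label{eq:T}
w(T)\ \ge\ \gamma\mu\,\ell(T_j)\ \ge\ w(T_j)-j\gamma\mu\qquad\text{for all }T\in\T(F').
\end{equation}

If Step~3 has outcome (B) for $F'$, then $F$ has a good child, because $v_{j+1}^{j+1}\in U$. Suppose that it has outcome (A). Then $T\cup X$ has $k+1$ vertices. Let $S'$ be the recorded set with one vertex of $X$ removed. It has $k$ vertices and consists of $T$ and at least $r$ vertices of weight at least $\mu$. By~\eqref{eq:Z} and~\eqref{eq:T},
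\[
w(Z)-w(S')\ \le\ (z-1)\gamma\mu+\tau-\mu\ \le\ k\gamma\mu\ =\ \varepsilon\mu/2 .
\]
If $\tau\le\mu/2$, the second expression is at most $\varepsilon\mu/2-\mu/2\le0$. If $\tau>\mu/2$, the last expression is less than $\varepsilon\tau$. In both cases $w(S')\ge w(Z)-\varepsilon\tau$. Finally, $w(T\cup X)\ge w(S')+\mu\ge w(Z)$. Both guarantees hold.

\smallskip\noindent{\bf Running time.} There are $\Oh(\gamma^{-1}\log2W)$ values of $\mu$, each a rational number of bit length polynomial in $k/\varepsilon$ and $\log 2W$. Each node has at most
\[
\Oh(\gamma^{-1}\log 2W)\cdot(L+1)^k\cdot2^k(2k\log N)^{\Oh(1)}
\]
children, and the depth is at most $k$. Bounding the power of $\log N$ as before gives the stated time.\qed

\section{\sbcffa: Parameterized by the number of agents and the bundle size}

We now prove Theorem~\ref{thm:agents}. The reduction to one agent is the color coding~\cite{ayz} argument of~\cite{gjs}. We include it to check that it preserves the guarantees of Section~\ref{sec:single}.

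\begin{proposition}[\cite{nss}]\label{prop:hash}
For $1\le h\le m$, one can construct in time $2^{\Oh(h)}m^{\Oh(1)}$ a family of maps from $\{1,\dots,m\}$ to $\{1,\dots,h\}$ such that every set of at most $h$ elements is mapped injectively by some member.
\end{proposition}

\begin{proof}[of Theorem~\ref{thm:agents}]
Apply Proposition~\ref{prop:hash} with $h=\min\{ns,m\}$, and regard each map as a coloring of the jobs. For every coloring, every agent $a$ and every set $C$ of colors, consider the jobs that have a color in $C$ and positive utility for $a$. They induce a perfect graph.

Run a one-agent algorithm on this graph with weights $\mathrm u_a$ and $k=s$. We use Theorem~\ref{thm:epas}(a) for part (a), Theorem~\ref{thm:epas}(b) for part (b), and the set $S^+$ of Theorem~\ref{thm:plusone} with $\varepsilon=1$ for part (c). Let $g(a,C)$ be the utility of the bundle returned, taken to be $0$ if the graph is empty.

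Number the agents $1,\dots,n$. Set $A[1,C]=g(1,C)$ and, for $a>1$,
\[
A[a,C]=\max_{C'\subseteq C}\ \min\{A[a-1,C\setminus C'],\ g(a,C')\}.
\]
Then $A[n,\{1,\dots,h\}]$ is the largest value of $\min_a g(a,C_a)$ over all partitions of the colors into sets $C_1,\dots,C_n$, some of which may be empty. Bundles with disjoint color sets are disjoint, so this value is attained by an allocation. We return the best allocation over all colorings. In total there are $\Os(2^{\Oh(ns)})$ calls and table operations.

Let $\phi$ be any allocation with independent bundles of size at most $s$. It uses at most $h$ jobs, so some coloring is injective on them. For that coloring, choose a partition in which $C_a$ contains the colors of $\phi(a)$. Then $g(a,C_a)\ge\mathrm u_a(\phi(a))$ in parts (a) and (c), and $g(a,C_a)\ge(1-\varepsilon)\mathrm u_a(\phi(a))$ in part (b). This proves the three guarantees. In (a) and (c), we report a no-instance if the best value found is below $\eta$.

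For the parameter $n+\eta$, note that an inclusion-minimal bundle of utility at least $\eta$ has at most $\eta$ jobs. We may therefore replace $s$ by $\min\{s,\eta\}$ and cap all utilities at $\eta$. Then $d\le\eta+1$, and (a) gives time $\Os(2^{\Oh(n\eta+\eta^2)})$.\qed
\end{proof}

\section{Hardness without nesting or perfection}\label{sec:limits}

\begin{proposition}
If the sets $U_i$ need not be nested, the problem of Theorem~\ref{thm:nested} is {\sf W}[1]-hard in $k$, even on bipartite graphs and with only two distinct sets $U_i$.
\end{proposition}
\begin{proof}
Finding $K_{h,h}$ in a bipartite graph with sides $A$ and $B$ is {\sf W}[1]-hard in $h$~\cite{lin}. Complement the edges between $A$ and $B$, and let $k=2h$. Take $h$ of the sets $U_i$ equal to $A$ and the other $h$ equal to $B$. The solutions are exactly the bicliques sought.\qed
\end{proof}

The search for tractable classes in~\cite{gjs} is guided by the complexity of {\sc Independent Set}. The next proposition shows that this information alone cannot give Theorem~\ref{thm:epas}. A graph is \emph{monopolar} if deleting some independent set leaves a disjoint union of cliques. Monopolar graphs form a hereditary class.

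\begin{proposition}
On monopolar graphs, {\sc Independent Set} is \textsf{FPT} in the solution size, but \sbmwis{} is {\sf W}[1]-hard in $k$ with weights in $\{1,2\}$.
\end{proposition}
\begin{proof}
To decide whether there is an independent set of size $k$, look for fewer than $k$ vertices whose deletion leaves a disjoint union of cliques. Branching on induced three-vertex paths does this in time $\Os(3^k)$. If there is no such deletion set, the independent set in the definition of monopolarity has at least $k$ vertices. Otherwise, guess the part of the solution inside the deletion set, remove its neighbors, and take one vertex from each remaining clique.

For hardness we reduce from {\sc Multicolored Clique}~\cite{book}, with color classes $C_1,\dots,C_h$. Make each $C_i$ a clique of vertices of weight $2$, with no edges between different classes. For each input edge $ab$, where $a\in C_i$, $b\in C_{i'}$ and $i\ne i'$, add a vertex of weight $1$ adjacent to all of $(C_i\setminus\{a\})\cup(C_{i'}\setminus\{b\})$. The added vertices are independent, so the graph is monopolar.

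Let $k=h+\binom h2$. An independent set of at most $k$ vertices has weight at least $k+h$ exactly when it contains one vertex of each $C_i$ and $\binom h2$ added vertices. These added vertices must represent edges between the $h$ chosen vertices. Thus $\OPT\ge k+h$ exactly when the input has a multicolored clique.\qed
\end{proof}

\section{Outlook}

On perfect graphs, we have shown that a size bound can be handled in \textsf{FPT} time exactly for nested demands or few distinct weights, and up to an arbitrarily small relative error for all weights. For unary weights, one extra vertex removes the error.

We have not shown that \sbmwis{} on perfect graphs is \textsf{FPT} in $k$ alone, even for unary weights. The proof of Theorem~\ref{thm:plusone} locates the difficulty. An error arises only in outcome (A), when the remaining vertices of the optimum have nearly equal weights and an almost equally heavy transversal has many extensions. Two further questions are whether $2^{\Oh(k^2)}$ can be improved to $2^{\Oh(k)}$, and whether the factor $(\log 2W)^k$ in Theorem~\ref{thm:plusone} can be removed.

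\end{document}
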